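\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dep}{\operatorname{depth}}
\newcommand{\pos}[1]{\langle #1\rangle}

\title{Lower Bounds for Two-Sided Diagonal Preconditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Normalizing the rows or the columns of a matrix comes within a dimensional factor of the best scaling of that side. Scaling both sides can do far better, and Qu, Gao, Hinder, Ye, and Zhou have proposed algorithms for the optimal two-sided scaling. We study how far their techniques can be improved. We first embed von Neumann's growth problem, exactly and with linear blow-up, in the two-sided problem for tall matrices. Then, for every approximation factor, we construct $m\times n$ matrices with $m<4n$ that can be scaled to have orthonormal columns, but on which path following in their formulation needs $2^{\Omega(n)}$ iterations from a one-sided warm start. This holds for every self-concordant barrier of polynomial parameter and all steps along arcs of polynomial degree that stay in a wide neighborhood of the path. The entries of these matrices have exponentially many bits. Next, we show that alternating optimal left and right scalings stops arbitrarily far from the optimum on an open set of $3\times3$ matrices. Finally, we determine the cost of two-sided scaling by row sampling. For $n\geq18$, floating-point entries of $\Theta(n\log m)$ bits, and memory $s$ between $\operatorname{poly}(n\log m)$ and $m/\operatorname{poly}(n\log m)$ bits, $\Theta(n\log m/\log s)$ passes over the rows are necessary and sufficient, for every approximation factor from $2$ to $2^m$.
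\end{abstract}

\section{Introduction}
\label{sec:intro}

The search for the best diagonal scaling of a matrix goes back to \citet{FS55} and \citet{Bauer63}. The standard convergence bounds for gradient and Krylov methods are governed by the condition number, and a diagonal scaling can reduce that number at almost no cost per iteration.

To fix ideas, let $A\in\R^{m\times n}$ have full column rank. For positive diagonal matrices $D_1,D_2$, put
\begin{equation*}
\kappa_A(D_1,D_2):=\kappa\bigl(D_2^{-1/2}A^TD_1AD_2^{-1/2}\bigr),
\qquad
\kappa^*(A):=\inf_{D_1,D_2}\kappa_A(D_1,D_2),
\end{equation*}
where $\kappa(\cdot)$ is the ratio of the extreme eigenvalues. The \emph{left} problem fixes $D_2=I$, the \emph{right} problem fixes $D_1=I$, and the \emph{two-sided} problem optimizes both. Each one-sided problem has a cheap approximate solution. Normalizing the rows is within a factor $m$ of the left optimum, and normalizing the columns is within a factor $n$ of the right optimum \citep{vdS69}. These guarantees do not depend on how badly $A$ was scaled to begin with.

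\citet{Qu22} study the two-sided problem for rectangular matrices and note its resemblance to the growth model of \citet{vN45}. We examine three techniques from their paper, referring throughout to its arXiv version.
\begin{itemize}
\item \emph{Path following.} Building on \citet{Ye95}, they follow a path of analytic centers and state a bound of $O(\log(1/\epsilon))$ Newton steps. The hidden constant depends on $A$.
\item \emph{Alternation.} They solve the left and right problems in turn, and assert that every fixed point of this procedure solves the two-sided problem.
\item \emph{Row sampling.} For very tall matrices, they compute a right preconditioner from a single random sample of rows.
\end{itemize}

In this paper, we ask whether any of these techniques can give the two-sided problem a cheap guarantee like the one that normalization gives each one-sided problem. The answer is negative for all three, even if $\kappa^*(A)$ is equal or arbitrarily close to $1$ and a very large approximation factor is acceptable.

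Our contributions are summarized in Table~\ref{tab:results}. The main tool is Theorem~\ref{thm:embedding}, which turns the resemblance to the growth model into an exact reduction. Using it, we show that changing the barrier, taking long steps, or using high-order predictors cannot make the number of path-following iterations polynomial in the dimension. We also find the exact order of the number of passes over the rows that two-sided scaling requires with limited memory. That lower bound applies to all randomized algorithms, and adaptive row sampling attains it. A separate $3\times3$ construction disproves the assertion about fixed points. All three results are unconditional. None of them is a lower bound on the running time of general algorithms.

\begin{table}[t]
\centering\small
\begin{tabular}{|p{2.7cm}|p{5cm}|p{7cm}|}
\hline
Technique & Limit & Setting\\
\hline\hline
Path following (Theorem~\ref{thm:path}) & at least $k^{(n-6)/4}/(\Delta+1)$ arcs of degree $\Delta$, with $m\leq(k+2)n$ & arcs stay in a wide neighborhood of the path; one-sided warm start; exponentially long entries\\
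\hline
Alternation (Theorem~\ref{thm:alternation}) & no finite approximation factor & an open set of $3\times3$ matrices; exact one-sided solves\\
\hline
Row sampling (Corollary~\ref{cor:passes}) & $\Theta(n\log m/\log s)$ passes & $s$ bits of memory, in the range \eqref{eq:range}; floating-point entries; factors from $2$ to $2^m$\\
\hline
\end{tabular}
\caption{Limits of three techniques for two-sided preconditioning}
\label{tab:results}
\end{table}

We close the introduction with the earlier work on which these results draw. Algorithms for one-sided scaling have been developed further by \citet{JLMSST23}, \citet{GQUY23}, and \citet{Ghadimi25}. The first of these papers poses the extension of its framework to two-sided scaling as an open problem. We know of no published lower bound for the two-sided problem in either of our models. Testing a scaling on two vectors whose entries have equal moduli is a classical device \citep{FS55,GV74}. It is also well known that block coordinate descent can stall on nonsmooth functions; see \citet{Tseng01}.

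For linear programming, \citet{ABGJ18} proved an exponential lower bound for the logarithmic barrier, and \citet{AGV22} extended it to all self-concordant barriers. We borrow two ideas from them: a recursion of minima and maxima can fold a path repeatedly, and the center of any barrier is nearly maximal in every coordinate. Our construction realizes the folding inside a preconditioning problem, with the condition number as the parameter. It folds $k$ times with every four columns, and it counts crossings of one hyperplane, so that curved steps are covered.

For linear programs with $m$ constraints in $d$ variables, \citet{AKZ19} adapted the algorithm of \citet{Clarkson95} to use $O(dr)$ passes and roughly $m^{1/r}$ memory. Our upper bound combines their scheme with the sparsification theorem of \citet{BSS12}. Their lower bound, like that of \citet{CC07}, concerns exact solutions in two dimensions and does not grow with $d$. Ours is linear in the dimension and holds for arbitrarily poor approximations. It rests on pointer chasing \citep{NW93,Yeh20,MYZ24}, and its use of geometrically decreasing offsets to encode several pointers follows the median lower bound of \citet{GM07}.

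\section{Problem Setup and Path Following}
\label{sec:setup}

Throughout, $D_1$ and $D_2$ are positive diagonal matrices, inequalities between vectors are entrywise, and $\log$ has base $2$. We write $A_i\in\R^n$ for the $i$-th row of $A$ and $A_S$ for the submatrix formed by a set $S$ of rows. If a matrix does not have full column rank, its value of $\kappa^*$ is $\infty$. As \citet{Qu22} observe, $\kappa_A(D_1,D_2)\leq\kappa$ if and only if
\begin{equation}
\label{eq:lmi}
D_2\preceq A^TD_1A\preceq\kappa D_2
\end{equation}
holds after one of $D_1,D_2$ is multiplied by a suitable positive scalar.

\textbf{Overview.} Section~\ref{sec:embedding} reduces the growth problem to \eqref{eq:lmi}, and Section~\ref{sec:path} applies the reduction to interior point methods. Section~\ref{sec:onesided} treats alternation and row sampling. Appendix~\ref{app:facts} states the results that we cite, and Appendix~\ref{app:proofs} contains the constructions and proofs.

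\subsection{Reformulating the Growth Problem}
\label{sec:embedding}

An \emph{economy} consists of $g$ goods and finitely many processes. At unit intensity, process $a$ consumes $P_{aj}\geq0$ units and produces $Q_{aj}\geq0$ units of good $j$. We assume that every good is produced by some process and that every process has a nonzero coefficient. Define
\begin{equation*}
\rho(P,Q):=\inf_{x>0}\ \max_j\frac{(P^Tx)_j}{(Q^Tx)_j}.
\end{equation*}
Then $1/\rho(P,Q)$ is the supremum of the factors by which all goods can grow simultaneously. This is the form of von Neumann's problem in which all intensities are positive.

We associate with the economy a matrix $A(P,Q)$ that has two columns for each good. Let
\begin{equation*}
u_j:=e_{2j-1}-e_{2j},\qquad v_j:=e_{2j-1}+e_{2j},\qquad j=1,\dots,g.
\end{equation*}
For a process $a$, let $c_1,\dots,c_f$ be the nonzero vectors among all $\sqrt{Q_{aj}}\,u_j$ and $\sqrt{P_{aj}}\,v_j$. Choose a power of two $m_a\geq f$ and a Hadamard matrix $H$ of order $m_a$ with entries $\pm1$. The process contributes the $m_a$ rows
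\begin{equation*}
H_{l1}c_1+\dots+H_{lf}c_f,\qquad l=1,\dots,m_a.
\end{equation*}
We also include the $g$ rows $v_1,\dots,v_g$. With the smallest choices of $m_a$, the number of rows is at most $g$ plus twice the number of nonzero coefficients.

Given $(D_1,D_2)$, let $x_a$ be the total weight that $D_1$ puts on the rows of process $a$, and let
\begin{equation}
\label{eq:y}
y_j:=\tfrac14\bigl((D_2)_{2j-1,2j-1}+(D_2)_{2j,2j}\bigr).
\end{equation}
The next lemma says that row weights act as intensities and column weights as stocks of goods.

\begin{lemma}
\label{lem:dictionary}
Let $A=A(P,Q)$.
\begin{enumerate}
\item[(a)] If \eqref{eq:lmi} holds, then $y\leq Q^Tx$ and $P^Tx\leq\kappa y$.
\item[(b)] Let $x,d$ be positive vectors with $Q^Tx\leq P^Tx+d\leq\kappa Q^Tx$. Let $D_1$ give weight $x_a/m_a$ to each row of process $a$ and weight $d_j$ to the row $v_j$. Let both entries of $D_2$ for good $j$ equal $2(Q^Tx)_j$. Then \eqref{eq:lmi} holds, and $y=Q^Tx$.
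\end{enumerate}
\end{lemma}

\begin{theorem}
\label{thm:embedding}
For every economy, $A(P,Q)$ has full column rank, and
\begin{equation*}
\kappa^*\bigl(A(P,Q)\bigr)=\max\{1,\rho(P,Q)\}.
\end{equation*}
If $P^Tx<Q^Tx$ for some $x>0$, then $A(P,Q)$ can be scaled to have orthonormal columns.
\end{theorem}

\subsection{An Exponential Lower Bound for Interior Point Algorithms}
\label{sec:path}

The interior point algorithm of \citet{Qu22} fixes a constant $\hat\kappa$ and follows the analytic centers of the sets
\begin{equation*}
\Gamma(\kappa):=\{(D_1,D_2):\ D_2\preceq A^TD_1A\preceq\kappa D_2,\ \ I\preceq D_1\preceq\hat\kappa I\}
\end{equation*}
as $\kappa$ decreases. It takes short steps, and one might hope that longer steps or a better barrier would remove the dependence on the entries of $A$. To cover all such variants, we use a neighborhood that does not refer to a barrier. For $0<\theta\leq1$, call a triple $(\kappa,D_1,D_2)$ \textbf{$\theta$-central} if $(D_1,D_2)\in\Gamma(\kappa)$ and
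\begin{equation*}
D_2\succeq\theta D_2'\qquad\text{for all }(D_1',D_2')\in\Gamma(\kappa).
\end{equation*}

\begin{proposition}
\label{prop:central}
Suppose that $\Gamma(\kappa)$ has nonempty interior and carries a $\nu$-self-concordant barrier. Every point of the Dikin ellipsoid of radius $1/2$ about the minimizer of the barrier is $\theta$-central, with $\theta=\frac12(1+\sqrt\nu)^{-2}$.
\end{proposition}

The barrier of \citet{Qu22} has $\nu=2m+2n$. Our result allows $\theta$ to be arbitrarily small.

\begin{theorem}
\label{thm:path}
Let $L\geq1$ and $k\geq2$ be integers, let $N=k^L$, and let $R\geq1$ and $0<\theta\leq1$. There is a matrix $A$ with $n=4L+6$ columns and $m=4Lk+6L+11$ rows, and a linear function $\psi$ of four entries of $D_2$, with the following properties.
\begin{enumerate}
\item[(i)] $A$ can be scaled to have orthonormal columns. The largest modulus in every row and every column of $A$ is $1$. Each nonzero entry is $\pm2^{-e}$ for an integer $0\leq e\leq E$, where $E=O\bigl(nN(n\log k+\log(R/\theta))\bigr)$.
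\item[(ii)] Fix any $\hat\kappa$, and consider a continuous curve of $\theta$-central triples. Suppose that it starts with $\kappa$ at least the smaller of the two one-sided optimal values, and that it ends at a pair with $\kappa_A(D_1,D_2)\leq R$. Then the curve passes through $N$ successive points at which $\psi$ is nonzero and alternates in sign.
\end{enumerate}
\end{theorem}

By (i), the $\ell_\infty$ equilibration of \citet{Ruiz01} leaves $A$ unchanged. The starting values allowed in (ii) therefore include $\kappa(A^TA)$ and the condition numbers produced by that method, by the Jacobi preconditioner, and by either optimal one-sided preconditioner.

Now suppose that each iteration of a method moves along an arc of $\theta$-central triples on which the entries of $D_2$ are polynomials of degree at most $\Delta$. Such an arc contains at most $\Delta+1$ of the $N$ points, so the method needs at least
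\begin{equation*}
\frac{k^{(n-6)/4}}{\Delta+1}
\end{equation*}
iterations. If instead the arcs are straight in logarithmic coordinates, then $\psi$ is a combination of four exponentials on each arc. It has at most three zeros there unless it vanishes identically, so at least $N/4$ iterations are needed.

Take $k=2$, a fixed $R$, and $\Delta$ and $1/\theta$ polynomial in $m$. Then $m<4n$, the number of iterations is $2^{\Omega(n)}$, and $E=O(n^2N)$. Hence no such method has an iteration bound of the form $\operatorname{poly}(m)E^{1-\delta}$ with $\delta>0$, where $E$ is the bit length of the entries. This does not contradict a bound whose constant depends on $A$. It shows that the constant must grow almost linearly with the bit length.

\section{Two-Sided Preconditioning via Alternation and Row Sampling}
\label{sec:onesided}

We now turn to the two techniques that \citet{Qu22} build around their one-sided solver.

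\subsection{Alternating One-Sided Problems}

The alternating procedure starts from $A^{(0)}=A$. It obtains $A^{(j)}$ from $A^{(j-1)}$ by applying an optimal left preconditioner when $j$ is odd and an optimal right preconditioner when $j$ is even.

\begin{theorem}
\label{thm:alternation}
For all $R>1$ and $\epsilon>0$, there is a nonempty open set of invertible $3\times3$ matrices $A$ with $\kappa^*(A)<1+\epsilon$ on which the following holds. Every one-sided problem met by the procedure has a solution that is unique up to a scalar. For every $j\geq1$, the iterate $A^{(j)}$ is a multiple of $A^{(1)}$, and $\kappa\bigl((A^{(j)})^TA^{(j)}\bigr)>R$.
\end{theorem}

Thus neither a tie-breaking rule nor a sufficiently small perturbation of the input repairs the procedure. The theorem also shows that, even for square matrices, being optimally scaled on each side separately gives no bound on the ratio to the two-sided optimum.

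\subsection{The Number of Passes over the Rows}

Consider a randomized algorithm that scans the rows of $A$ in order, one or more times, and keeps at most $s$ bits between consecutive rows. Computation is free, and the output may be any function of the final state. One pass can implement a round of weighted row sampling, with weights determined by the row and the memory. We ask only for the column part of the answer. Call $D_2$ an \textbf{$R$-approximate column scaling} if $\kappa_A(D_1,D_2)\leq R\,\kappa^*(A)$ for some $D_1$.

\begin{theorem}
\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let $R\geq1$, and let $m,n,K,b$ be positive integers, with $b\geq4$ a power of two, such that
\begin{enumerate}
\item[(a)] $K=Lr$ for positive integers $L$ and $r$, \ $n\geq12L+6$, \ and $m\geq3nb^r$; \ or
\item[(b)] $n\geq4(K+1)\log b$ \ and $m\geq nb\log b$.
\end{enumerate}
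Suppose that an algorithm makes fewer than $K/2$ passes and, for every $m\times n$ matrix with $\kappa^*=1$, returns an $R$-approximate column scaling with probability at least $2/3$. Then $s\geq c_0b/K^2$.

In case (a), it suffices that the algorithm succeed on matrices with at most eight nonzero entries per row, each of the form $\pm2^e$ for an integer $e$ of $O(n\log m+\log\log(2R))$ bits. In case (b), it suffices that it succeed on integer matrices with entries of modulus at most $8m\sqrt R$.
\end{theorem}

The proof builds an economy whose stocks of goods spell out a chain of $K$ pointers. In case (a), every twelve columns advance the chain by $r$ steps.

For the matching algorithm, we need a test for the rows that could improve a sample.

\begin{lemma}
\label{lem:certificate}
For every nonempty set $S$ of rows there is a symmetric matrix $C(S)$, depending only on $A_S$, such that $A_i^TC(S)A_i\leq0$ for all $i\in S$, and such that every set $B$ with $\kappa^*(A_B)<\kappa^*(A_S)$ contains a row with $A_i^TC(S)A_i>0$.
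\end{lemma}

\begin{algorithm}[Adaptive Row Sampling]
\label{alg:sampling}
Given $0<\epsilon\leq1$ and an integer $r\geq1$, set
\begin{equation*}
M=\lceil m^{1/r}\rceil,\qquad T=3rn\lceil100/\epsilon^2\rceil,\qquad q=\bigl\lceil MT\bigl(n^2\ln(m+1)+\ln(3T)\bigr)\bigr\rceil.
\end{equation*}
\begin{enumerate}
\item For $j=1,\dots,T$, give row $i$ the weight $M^c$, where $c$ counts the indices $l<j$ with $A_i^TC(S_l)A_i>0$. In one pass, draw $q$ independent rows with probabilities proportional to these weights, and store them as $S_j$.
\item Choose $j$ to minimize $\kappa^*(A_{S_j})$. Return the column part of a scaling of $A_{S_j}$ that is optimal up to a factor $1+\epsilon/4$. Report failure if no sample has full column rank.
\end{enumerate}
\end{algorithm}

\begin{theorem}
\label{thm:upper}
Let $A$ have full column rank and $m\geq2$ rows. Algorithm~\ref{alg:sampling} makes $O(rn/\epsilon^2)$ passes and stores $m^{1/r}\operatorname{poly}(n,r,1/\epsilon,\log m)$ rows and auxiliary bits. It returns a $(1+\epsilon)$-approximate column scaling with probability at least $2/3$.
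\end{theorem}

\begin{corollary}
\label{cor:passes}
There is an absolute constant $C$ such that the following holds whenever $n\geq18$, $2\leq R\leq2^m$, and
\begin{equation}
\label{eq:range}
(n\log m)^C\leq s\leq m/(n\log m)^C.
\end{equation}
For $m\times n$ matrices of full column rank whose entries are floating-point numbers with up to $Cn\log m$ bits of mantissa and of exponent, the least number of passes in which an $R$-approximate column scaling can be found with probability $2/3$ is
\begin{equation*}
\Theta\Bigl(\frac{n\log m}{\log s}\Bigr).
\end{equation*}
For integer entries of modulus at most $8m\sqrt R$, it is still $\Omega(n/\log s)$.
\end{corollary}

For example, with $\sqrt m$ bits of memory and $m$ a large polynomial in $n$, a two-sided scaling within a factor $2m$ of optimal takes $\Theta(n)$ passes on floating-point input. Normalization achieves that factor for either one-sided problem in a single pass.

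\section{Concluding Remarks}

The two-sided problem for tall matrices contains von Neumann's growth problem, and this separates it from the one-sided problems even at the crudest accuracy. Its path of centers can oscillate exponentially often. With limited memory, an approximate solution costs a number of passes that is linear in the number of columns. Independently of the growth problem, alternating one-sided solves can fail already in dimension three.

Two questions remain open. Theorem~\ref{thm:path} keeps the box on $D_1$ fixed, as \citet{Qu22} do, so it does not cover methods that move the box during the run. Corollary~\ref{cor:passes} concerns factors of at least $2$, and we do not know whether the dependence on $\epsilon$ in Theorem~\ref{thm:upper} is optimal.

\appendix

\section{Basic Facts Used in the Proofs}
\label{app:facts}

\begin{fact}[{\citealp[Theorem 4.2.6]{Nesterov04}}]
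\label{fact:barrier}
Let $c$ minimize a $\nu$-self-concordant barrier for a compact convex set with nonempty interior, and let $\|\cdot\|_c$ be the Hessian norm at $c$. The set contains $\{z:\|z-c\|_c\leq1\}$ and is contained in $\{z:\|z-c\|_c\leq\nu+2\sqrt\nu\}$.
\end{fact}

In the \emph{pointer chasing} problem, Alice and Bob each hold a function from $[b]:=\{0,\dots,b-1\}$ to itself. Write $f_i$ for Alice's function when $i$ is odd and for Bob's when $i$ is even. Put $z_0=0$ and $z_i=f_i(z_{i-1})$.

\begin{fact}[{\citealp[Corollary 1.3]{MYZ24}}]
\label{fact:pointer}
There is an absolute constant $c_0\in(0,1]$ such that the following holds for even $b$. Suppose that Alice speaks first in a public-coin protocol with at most $K-1$ messages, and that the protocol outputs the parity of $z_K$ with probability at least $2/3$ on every input. Then it communicates at least $c_0b/K$ bits in the worst case.
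\end{fact}

\begin{fact}[{\citealp[Theorem 3.1]{BSS12}}]
\label{fact:bss}
Let $d>1$ be an integer, and let $w_1,\dots,w_m\in\R^n$ satisfy $\sum_iw_iw_i^T=I$. There are weights $c_i\geq0$, at most $dn$ of them nonzero, such that
\begin{equation*}
I\preceq\sum_ic_iw_iw_i^T\preceq\Bigl(\frac{\sqrt d+1}{\sqrt d-1}\Bigr)^2I.
\end{equation*}
\end{fact}

\section{Proofs of Results}
\label{app:proofs}

\subsection{Proofs of Lemma~\ref{lem:dictionary} and Theorem~\ref{thm:embedding}}

\begin{proof}[Proof of Lemma~\ref{lem:dictionary}]
The $2g$ vectors $u_j,v_j$ are pairwise orthogonal and have squared length $2$. A row of process $a$ therefore has inner product $\pm2\sqrt{Q_{aj}}$ with $u_j$ and $\pm2\sqrt{P_{aj}}$ with $v_j$. The $g$ extra rows are orthogonal to every $u_j$. Hence, for all $D_1$ and $D_2$,
\begin{equation}
\label{eq:tests}
u_j^TA^TD_1Au_j=4(Q^Tx)_j,\qquad v_j^TA^TD_1Av_j\geq4(P^Tx)_j,\qquad u_j^TD_2u_j=v_j^TD_2v_j=4y_j.
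\end{equation}
Testing the first inequality of \eqref{eq:lmi} on $u_j$ and the second on $v_j$ proves (a).

For (b), the columns of a Hadamard matrix are orthogonal, so the outer products of the rows of process $a$ sum to $m_a\sum_ic_ic_i^T$. It follows that
\begin{equation*}
A^TD_1A=\sum_j\Bigl((Q^Tx)_j\,u_ju_j^T+(P^Tx+d)_j\,v_jv_j^T\Bigr),\qquad
D_2=\sum_j(Q^Tx)_j\bigl(u_ju_j^T+v_jv_j^T\bigr).
\end{equation*}
The hypothesis forces $\kappa\geq1$, and comparing coefficients gives \eqref{eq:lmi}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:embedding}]
Suppose that $\kappa\geq1$, $x>0$, and $P^Tx<\kappa Q^Tx$. Lemma~\ref{lem:dictionary}(b) with $d=\kappa Q^Tx-P^Tx$ gives a solution of \eqref{eq:lmi}. This proves full column rank, the bound $\kappa^*\leq\max\{1,\rho\}$, and the last assertion. Conversely, rescaling $D_2$ and applying Lemma~\ref{lem:dictionary}(a) shows that every pair satisfies
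\begin{equation}
\label{eq:ratio}
\kappa_A(D_1,D_2)\geq\max_j\frac{(P^Tx)_j}{(Q^Tx)_j}\geq\rho(P,Q).
\end{equation}
Since condition numbers are at least $1$, the theorem follows.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:central}}

\begin{proof}
The set $\Gamma(\kappa)$ is compact and convex. Let $c$ be the minimizer, and write $D_2(z)$ for the second component of a point $z$. For $z\in\Gamma(\kappa)$, Fact~\ref{fact:barrier} shows that $c-(z-c)/(\nu+2\sqrt\nu)$ lies in $\Gamma(\kappa)$. Its second component is positive, so $D_2(z)\preceq(1+\sqrt\nu)^2D_2(c)$. If $\|z'-c\|_c\leq1/2$, then $2z'-c\in\Gamma(\kappa)$, so $D_2(z')\succeq D_2(c)/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:path}}

\begin{proof}
Let $t$ be the least power of $4$ that exceeds $R(8k)^{4L+4}/\theta^2$, and let $h_\ell=k^{L-\ell}$. The goods are $S$ and $U_\ell^+,U_\ell^-$ for $0\leq\ell\leq L$. There are three kinds of processes.
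\begin{itemize}
\item The \emph{root} has depth $0$ and consumes nothing. It produces one unit of $S$ and $t^{-(L+1)N}$ units of $U_0^-$.
\item The \emph{link} has depth $1$. It consumes one unit of $U_0^-$ and produces one unit of $U_0^+$.
\item For $1\leq\ell\leq L$ and $0\leq i\leq k$, process $(\ell,i)$ has depth $\ell+1$. It consumes one unit of $U_{\ell-1}^+$ and $t^{-ih_\ell}$ units of $U_{\ell-1}^-$. It produces $t^{-\lfloor i/2\rfloor h_\ell}$ units of $U_\ell^+$ if $i$ is odd, and that many units of $U_\ell^-$ if $i$ is even.
\end{itemize}
The depth of a good is the depth of the processes that produce it. Each good has at most $k$ producers and at most $k+2$ consumers, and its consumers have greater depth than it does. Let $A=A(P,Q)$, with $m_a=4$ for every process. This matrix has the stated size.

All coefficients are powers of $4$ between $t^{-(L+1)N}$ and $1$, and every process has a coefficient equal to $1$. No process consumes a good that it produces. Together with the rows $v_j$, these facts give the claims about the entries in (i). The intensities $x_a=\mu^{\dep(a)}$ satisfy $P^Tx<Q^Tx$ for small $\mu>0$, so Theorem~\ref{thm:embedding} completes (i).

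Fix $\hat\kappa$ and a curve as in (ii). In Steps 1 to 3, fix an integer $\lambda\in\{1,\dots,N\}$ and let $\kappa=t^\lambda$.

\emph{Step 1: exponents.} Define numbers $\zeta_a$ for processes and $\xi_j$ for goods, in order of depth, by $\zeta_{\rm root}=0$ and
\begin{equation*}
\zeta_a=\lambda+\min_{j:P_{aj}>0}(\xi_j-\log_tP_{aj})\quad(a\neq{\rm root}),\qquad
\xi_j=\max_{a:Q_{aj}>0}(\zeta_a+\log_tQ_{aj}).
\end{equation*}
Write $\xi_\ell^\pm$ for the values at $U_\ell^\pm$, and put $w_\ell=\xi_\ell^+-\xi_\ell^-$. Then $\xi_0^-=-(L+1)N$ and $\xi_0^+=\zeta_{\rm link}=\lambda-(L+1)N$, so $w_0=\lambda$. Moreover, $\zeta_{(\ell,i)}\leq\lambda+\xi_{\ell-1}^+$ and $\xi_\ell^+\leq\max_i\zeta_{(\ell,i)}$. Hence $\zeta_{(\ell,i)}\leq(\ell+1)\lambda-(L+1)N$, and so $\zeta_a\leq0$ for every process.

Suppose that $w=w_{\ell-1}$ lies in $[0,kh]$, where $h=h_\ell$. This holds for $\ell=1$. The candidate that process $(\ell,i)$ offers in the maximum defining $\xi_\ell^\pm$ is
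\begin{equation*}
\lambda+\xi_{\ell-1}^-+\min\{w,ih\}-\lfloor i/2\rfloor h
=\lambda+\xi_{\ell-1}^-+\frac w2+\frac12
\begin{cases}
-|w-ih|,&i\text{ even},\\
h-|w-ih|,&i\text{ odd}.
\end{cases}
\end{equation*}
Let $z$ be the distance from $w$ to $2h\mathbb Z$. The point $w$ lies between two consecutive multiples $ih$ with $0\leq i\leq k$. So the least value of $|w-ih|$ is $z$ over even $i$ and $h-z$ over odd $i$, and therefore $w_\ell=z$. In particular, $w_\ell$ is an integer in $[0,h_\ell]$ with the same parity as $w_{\ell-1}$. Since $h_\ell=kh_{\ell+1}$ for $\ell<L$ and $h_L=1$, induction gives
\begin{equation}
\label{eq:parity}
w_L=1\ \text{ if $\lambda$ is odd},\qquad w_L=0\ \text{ if $\lambda$ is even}.
\end{equation}

\emph{Step 2: an upper bound on $\Gamma(\kappa)$.} Take any point of $\Gamma(\kappa)$. The box gives $x_{\rm root}\leq4\hat\kappa$. Lemma~\ref{lem:dictionary}(a) gives $y_j\leq\sum_aQ_{aj}x_a$, and $x_a\leq t^\lambda y_j/P_{aj}$ whenever $P_{aj}>0$. Write $y_\ell^\pm$ for the values of $y$ at $U_\ell^\pm$. Each good has at most $k$ producers, and $U_0^\pm$ have one each, so induction on $\ell$ yields
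\begin{equation}
\label{eq:up}
y_\ell^\pm\leq4k^\ell\,\hat\kappa\,t^{\xi_\ell^\pm}.
\end{equation}

\emph{Step 3: a point of $\Gamma(\kappa)$ that nearly attains it.} Let $x_a'=\hat\kappa(8k)^{-\dep(a)}t^{\zeta_a}$. For every good $j$,
\begin{equation*}
(Q^Tx')_j\geq\hat\kappa(8k)^{-\dep(j)}t^{\xi_j},\qquad
(P^Tx')_j\leq(k+2)\,\hat\kappa(8k)^{-\dep(j)-1}t^{\lambda+\xi_j}\leq\frac\kappa4(Q^Tx')_j.
\end{equation*}
Since $\kappa\geq4$, Lemma~\ref{lem:dictionary}(b) applies with $d=Q^Tx'$ and with $\kappa/2$ in place of $\kappa$. Call the resulting pair $(D_1',D_2')$. We have $x_a'\leq\hat\kappa$ because $\zeta_a\leq0$. We also have $d_j\leq\hat\kappa$: a good of depth $0$ has only the root as a producer, and any other good has at most $k$ producers, each of intensity at most $\hat\kappa/(8k)$. Thus $D_1'\preceq\hat\kappa I$.

To meet the lower bound of the box, use the last point of the curve. After rescaling its $D_2$, it gives a pair $(D_1^0,D_2^0)\in\Gamma(R)\subseteq\Gamma(\kappa/2)$. Let $D_1''$ be the entrywise maximum of $D_1'$ and $D_1^0$, and let $D_2''=(D_2'+D_2^0)/2$. Then $I\preceq D_1''\preceq\hat\kappa I$, and
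\begin{equation*}
D_2''\preceq\tfrac12A^T(D_1'+D_1^0)A\preceq A^TD_1''A\preceq A^T(D_1'+D_1^0)A\preceq\kappa D_2''.
\end{equation*}
So $(D_1'',D_2'')\in\Gamma(t^\lambda)$. The sets $\Gamma$ increase with their parameter. Hence every $\theta$-central triple with parameter at least $t^\lambda$ satisfies
\begin{equation}
\label{eq:down}
y_j\geq\frac\theta2(8k)^{-\dep(j)}\,\hat\kappa\,t^{\xi_j}\qquad\text{for all goods }j.
\end{equation}

\emph{Step 4: the curve visits every level.} If $D_1=I$, then \eqref{eq:ratio} at the good $U_0^-$ gives $\kappa_A\geq t^{(L+1)N}$. If $D_2=I$, the same bound follows by comparing the first identity of \eqref{eq:tests} at $S$ and at $U_0^-$. So the curve starts with a parameter larger than $t^N$.

Suppose that it ended with a parameter of at least $t$. At the last point, Lemma~\ref{lem:dictionary}(a) and \eqref{eq:down} with $\lambda=1$ would give
\begin{equation*}
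x_{\rm link}\geq y_0^+\geq\frac{\theta}{16k}\,\hat\kappa\,t^{1-(L+1)N}.
\end{equation*}
The production of $U_0^-$ is at most $4\hat\kappa t^{-(L+1)N}$. By \eqref{eq:ratio}, the last pair would have $\kappa_A\geq\theta t/(64k)>R$, a contradiction. The parameter therefore takes the values $t^N,t^{N-1},\dots,t$, and it first reaches them in this order.

\emph{Step 5: signs.} At a point of the curve with parameter $t^\lambda$, \eqref{eq:up} and \eqref{eq:down} show that $y_L^+/y_L^-$ is within a factor
\begin{equation*}
8k^L(8k)^{L+1}/\theta\leq(8k)^{2L+1}/\theta<\sqrt t
\end{equation*}
of $t^{w_L}$. Put $\psi=y_L^+-\sqrt t\,y_L^-$, which by \eqref{eq:y} is a linear function of four entries of $D_2$. By \eqref{eq:parity}, $\psi$ is positive when $\lambda$ is odd and negative when $\lambda$ is even.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:alternation}}

\begin{proof}
Call a unit vector $u\in\R^3$ \emph{balanced} if $u_i^2<1/2$ for all $i$. We first show that if $u$ is balanced, $\mu>1$, and $G=I+(\mu-1)uu^T$, then
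\begin{equation}
\label{eq:rigid}
\kappa(D^{-1/2}GD^{-1/2})\geq\mu\ \text{ for all positive diagonal $D$, with equality only for scalar $D$.}
\end{equation}
The numbers $u_i^2$ are positive and are the side lengths of a triangle. So there are complex numbers $\omega_i$ of modulus one with $\sum_i\omega_iu_i^2=0$. The vector $z=(\omega_iu_i)_i$ satisfies $Gz=z$ and $z^*Dz=u^TDu$. Normalize $D$ so that $D\preceq G\preceq\kappa D$, where $\kappa$ is the condition number in \eqref{eq:rigid}. Then
\begin{equation*}
\mu=u^TGu\leq\kappa\,u^TDu=\kappa\,z^*Dz\leq\kappa\,z^*Gz=\kappa.
\end{equation*}
Equality forces $(G-D)z=0$, that is, $Dz=z$. Since $z$ has no zero entry, $D=I$. This proves \eqref{eq:rigid}.

Now let $\mu=2R$. For $0\leq\delta<1/2$, define the orthonormal vectors
\begin{equation*}
u=\Bigl(\sqrt{\tfrac{1-\delta^2}2},\sqrt{\tfrac{1-\delta^2}2},\ \delta\Bigr),\qquad
p=\Bigl(\tfrac1{\sqrt2},-\tfrac1{\sqrt2},\ 0\Bigr),\qquad
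q=\Bigl(-\tfrac\delta{\sqrt2},-\tfrac\delta{\sqrt2},\ \sqrt{1-\delta^2}\Bigr),
\end{equation*}
and let $B_\delta=\sqrt\mu\,uu^T+pq^T+qp^T$. This matrix is symmetric, and $B_\delta^2=I+(\mu-1)uu^T$. With $F=\operatorname{diag}(\mu^{-1/4},\mu^{-1/4},\mu^{1/4})$ and $\delta=0$, the matrix $FB_0F=uu^T+pq^T+qp^T$ is orthogonal. By continuity, we may fix $\delta>0$ so small that $\kappa^*(A)<1+\epsilon$ for all $A$ near $B_\delta$. For this $\delta$, the vector $u$ is balanced and has positive entries.

For $A$ near $B_\delta$, the off-diagonal entries of $G=AA^T$ are positive. Define $w\in\R^3$ by $w_i=\sqrt{G_{ij}G_{il}/G_{jl}}$, where $\{i,j,l\}=\{1,2,3\}$. Then $D=G-ww^T$ is diagonal and depends continuously on $A$. At $A=B_\delta$ we have $w=\sqrt{\mu-1}\,u$ and $D=I$, so $D$ is positive nearby. The matrix $B=D^{-1/2}A$ satisfies
\begin{equation*}
BB^T=I+(\mu'-1)u'u'^T,\qquad B^TB=I+(\mu'-1)v'v'^T,
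\end{equation*}
where $u'$ is the unit vector along $D^{-1/2}w$, \ $\mu'=1+\|D^{-1/2}w\|^2$, and $v'=B^Tu'/\sqrt{\mu'}$. These quantities are continuous in $A$, and at $A=B_\delta$ they equal $u$, $\mu$, and $u$. Hence, on a neighborhood of $B_\delta$, both $u'$ and $v'$ are balanced and $\mu'>R$.

Since $B$ is square, a left scaling $D_1^{1/2}B$ has the value $\kappa(D_1^{1/2}BB^TD_1^{1/2})$. By \eqref{eq:rigid}, the optimal left scalings of $A$, and those of $B$, are exactly the positive multiples of $B$. Applying \eqref{eq:rigid} to $B^TB$ shows the same for the optimal right scalings of $B$. So every $A^{(j)}$ with $j\geq1$ is a multiple of $B$, whose value is $\mu'>R$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We use economies of a special form, with at most $m$ processes. Let $\Omega$ be the power of $4$ in $(m,4m]$, and let $t>1$ be a power of $4$. Each process $a$ produces $\Omega$ units of a single good $o(a)$. It consumes $t^{-w_{al}}$ units of each good $l$ in a possibly empty set $I(a)$ of other goods, where the $w_{al}$ are integers. Call $\xi\in\R^g$ \emph{$\delta$-sustainable} if every good $j$ has a process $a$ with $o(a)=j$ and
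\begin{equation*}
\xi_j\leq\xi_l+w_{al}+\delta\qquad\text{for all }l\in I(a).
\end{equation*}
For $\delta=0$ we say \emph{sustainable}. Systems of this kind are familiar from mean payoff games \citep{AGG12}.

\begin{lemma}
\label{lem:levels}
Let $A=A(P,Q)$ for such an economy, and let $\delta=\log_t(\Omega^2R)$.
\begin{enumerate}
\item[(a)] If a sustainable vector exists, then $\kappa^*(A)=1$.
\item[(b)] If $\kappa_A(D_1,D_2)\leq R$, then the vector $\eta=\log_ty$ given by \eqref{eq:y} is $\delta$-sustainable.
\item[(c)] If in addition $\delta<1/g$, a sustainable vector can be computed from $D_2$, $t$, and $\delta$ alone.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Given a sustainable $\xi$, let $\log_tx_a$ be the minimum of $\xi_{o(a)}$ and all $\xi_l+w_{al}$ with $l\in I(a)$. Then $(P^Tx)_j\leq mt^{\xi_j}<\Omega t^{\xi_j}\leq(Q^Tx)_j$, and Theorem~\ref{thm:embedding} applies.

(b) Rescale $D_1$ so that \eqref{eq:lmi} holds with $\kappa=R$. Given $j$, let $a$ be a producer of $j$ of largest intensity. By Lemma~\ref{lem:dictionary}(a), $y_j\leq\Omega^2x_a\leq\Omega^2R\,t^{w_{al}}y_l$ for every $l\in I(a)$.

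(c) Since $g\delta<1$, there is a number $c\in[0,1)$ such that no $\eta_j+c$ has its fractional part in $[1-\delta,1)$. Then $\lfloor\eta_l+c+\delta\rfloor=\lfloor\eta_l+c\rfloor$ for all $l$. The $w_{al}$ are integers, so $\xi=\lfloor\eta+c\rfloor$ is sustainable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
From an instance of $K$-step pointer chasing on $[b]$, we will build an economy with three properties:
\begin{enumerate}
\item each process is known to Alice or to Bob, and its owner and number of rows are fixed in advance;
\item a sustainable vector exists;
\item any $D_2$ with $\kappa_A(D_1,D_2)\leq R$ for some $D_1$ reveals the parity of $z_K$.
\end{enumerate}
Pad $A$ to size $m\times n$ with an identity block and zero rows. This preserves $\kappa^*=1$. It also preserves property 3, since \eqref{eq:lmi} passes to principal submatrices. List Alice's rows and the public rows first, and Bob's rows last.

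The players simulate $p$ passes by exchanging the memory $2p-1$ times, and then Bob sends the parity. If $p<K/2$, they use at most $K-1$ messages and at most $Ks$ bits. Fact~\ref{fact:pointer} then gives $s\geq c_0b/K^2$. It remains to build the economies.

\medskip
\emph{Case (a): construction.} Put $W=(3b)^r$ and $H_\ell=W^{2(L-\ell)}$. For signs $\sigma\in\{+1,-1\}$, the goods are $O$, the goods $U_\ell^\sigma$ for $0\leq\ell\leq L$, and the goods $Y_\ell^\sigma,Z_\ell^\sigma$ for $1\leq\ell\leq L$. Thus $g=6L+3$. Let $t$ be the least power of $4$ above $(\Omega^2R)^g$, so that $\delta<1/g$.

Fix a layer $\ell\geq1$. Write $h=WH_\ell$, so that $H_{\ell-1}=Wh$, and write $\phi_i=f_{(\ell-1)r+i}$ for $1\leq i\leq r$. For a sequence $\pi=(\pi_0,\dots,\pi_{r-1})\in[b]^r$, let $\pos\pi=\sum_i\pi_ib^{r-1-i}$. The true sequence is $\pi^*=(z_{(\ell-1)r},\dots,z_{\ell r-1})$. Let $\chi_i=1$ if Alice holds $\phi_i$, and $\chi_i=0$ otherwise. Define
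\begin{align*}
\alpha(\pi)&=\sum_{i=1}^{r-1}(3b)^{r-1-i}\bigl(2\chi_i\,\phi_i(\pi_{i-1})-\pi_i\bigr),\\
\beta(\pi)&=\sum_{i=1}^{r-1}(3b)^{r-1-i}\bigl(2(1-\chi_i)\,\phi_i(\pi_{i-1})-\pi_i\bigr).
\end{align*}
Alice knows $\alpha$ and Bob knows $\beta$. Both have modulus less than $(3b)^{r-1}<W/2$, and $\alpha(\pi^*)+\beta(\pi^*)=0$.

Among sequences with a given $\pi_0$, both $\alpha$ and $\beta$ are strictly decreasing in $\pos\pi$. Indeed, suppose that two such sequences first differ at index $i\geq1$. The terms before the $i$-th agree, and the $i$-th term is smaller by at least $(3b)^{r-1-i}$ for the sequence with the larger $\pi_i$. The later terms differ in total by at most $3(b-1)\sum_{j=i+1}^{r-1}(3b)^{r-1-j}<(3b)^{r-1-i}$.

We use the name of a good for its coordinate in $\xi$, and we describe a process by the inequality $\xi_{o(a)}\leq\min_l(\xi_l+w_{al})$. With $\tau$ ranging over both signs, abbreviate
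\begin{equation*}
G^\sigma(\pi)=\sigma h\pos\pi+\min_\tau\bigl(U_{\ell-1}^\tau-\tau H_{\ell-1}\pi_0\bigr).
\end{equation*}
For each layer $\ell$, sign $\sigma$, and sequence $\pi$, include the three processes
\begin{align}
Y_\ell^\sigma&\leq\sigma\alpha(\pi)+\min\{Z_\ell^\sigma,\ G^\sigma(\pi)\},\label{eq:procY}\\
Z_\ell^\sigma&\leq\min\{Y_\ell^\sigma+\sigma\beta(\pi),\ G^\sigma(\pi)\},\label{eq:procZ}\\
U_\ell^\sigma&\leq\sigma H_\ell\,\phi_r(\pi_{r-1})+\min_\tau\bigl(Z_\ell^\tau-\tau h\pos\pi\bigr).\label{eq:procU}
\end{align}
They belong to Alice, to Bob, and to the holder of $\phi_r$, respectively. Finally, include the public processes
\begin{equation}
\label{eq:procO}
U_0^\sigma\leq O\quad(\sigma=\pm1),\qquad\qquad O\leq\min_\tau(U_L^\tau-\tau z)\quad(z\in[b]).
\end{equation}
Property 1 holds. Each process has at most three inputs, so we may take $m_a=4$, and each row has at most eight nonzero entries. There are $12L+6$ columns and $24Lb^r+4b+6L+11\leq3(12L+6)b^r$ rows, so the padding is possible. Every $w_{al}$ has modulus at most $3bW^{2L}$, and $b^r\leq m$. This gives the stated bound on the exponents.

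\emph{Case (a): property 2.} Set
\begin{equation*}
O=0,\qquad U_\ell^\sigma=\sigma H_\ell z_{\ell r},\qquad Z_\ell^\sigma=\sigma h\pos{\pi^*},\qquad Y_\ell^\sigma=Z_\ell^\sigma+\sigma\alpha(\pi^*).
\end{equation*}
Then \eqref{eq:procY}--\eqref{eq:procU} hold with equality at $\pi=\pi^*$, and \eqref{eq:procO} holds with equality at $z=z_K$.

\emph{Case (a): property 3.} By Lemma~\ref{lem:levels}(c), it suffices to show that every sustainable vector has $U_L^+-O=z_K$. Subtract a constant so that $O=0$. We prove by induction on $\ell$ that
\begin{equation}
\label{eq:claim}
U_\ell^\sigma\leq\sigma H_\ell z_{\ell r}\qquad\text{for both signs }\sigma.
\end{equation}
For $\ell=0$, this follows from \eqref{eq:procO}. Assume it for $\ell-1$. Then
\begin{equation*}
G^\sigma(\pi)\leq\sigma h\pos\pi-Wh\,|\pi_0-\pi_0^*|.
\end{equation*}
Fix $\sigma$ and put $Z^*=\sigma h\pos{\pi^*}$. Call $\pi$ \emph{admissible} if $\pi_0=\pi_0^*$ and $\sigma\pos\pi\geq\sigma\pos{\pi^*}$. Since $W\geq b^r$, the last display gives
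\begin{equation}
\label{eq:gate}
G^\sigma(\pi^*)\leq Z^*,\qquad G^\sigma(\pi)\leq Z^*-h\quad\text{for every inadmissible }\pi.
\end{equation}

Suppose that $Z_\ell^\sigma>Z^*$. By sustainability, \eqref{eq:procY} holds for some $\pi$ and \eqref{eq:procZ} holds for some $\pi'$. By \eqref{eq:gate}, $\pi'$ is admissible and differs from $\pi^*$, so $\sigma\beta(\pi')<\sigma\beta(\pi^*)$. Combining the two processes gives
\begin{equation*}
Z_\ell^\sigma\leq\sigma\alpha(\pi)+\sigma\beta(\pi')+\min\{Z_\ell^\sigma,\ G^\sigma(\pi)\}.
\end{equation*}
If $\pi$ is admissible, then $\sigma\alpha(\pi)+\sigma\beta(\pi')<\sigma\alpha(\pi^*)+\sigma\beta(\pi^*)=0$, which is impossible. If $\pi$ is inadmissible, then $Z_\ell^\sigma<W+Z^*-h\leq Z^*$, which is also impossible. Hence $Z_\ell^\sigma\leq\sigma h\pos{\pi^*}$ for both signs.

The right side of \eqref{eq:procU} is therefore at most $\sigma H_\ell\,\phi_r(\pi_{r-1})-h\,|\pos\pi-\pos{\pi^*}|$. This equals $\sigma H_\ell z_{\ell r}$ at $\pi=\pi^*$. It is smaller for every other $\pi$, because $h\geq bH_\ell$. This proves \eqref{eq:claim}.

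Some $z\in[b]$ satisfies the last inequality of \eqref{eq:procO}. Since $H_L=1$, we obtain $0\leq U_L^\tau-\tau z\leq\tau(z_K-z)$ for both signs $\tau$. Thus $z=z_K$ and $U_L^+=z_K$.

\medskip
\emph{Case (b).} Let $c=\log b$, and let $t$ be the least power of $4$ above $\Omega^2R$, so that $\delta<1$. The goods are the triples $(i,l,e)$ with $0\leq i\leq K$, $1\leq l\leq c$, and $e\in\{0,1\}$. For $z\in[b]$, let $J_i(z)$ consist of the $c$ goods $(i,l,e)$ in which $e$ is the $l$-th least significant bit of $z$. All $w_{al}$ equal $-1$, and there are three kinds of processes.
\begin{itemize}
\item Each good of $J_0(0)$ is produced from nothing.
\item For $1\leq i\leq K$ and $z\in[b]$, each good of $J_i(f_i(z))$ is produced from the inputs $J_{i-1}(z)$.
\item For each $e\in\{0,1\}$, every good other than $(K,1,e)$ is produced from the single input $(K,1,e)$.
\end{itemize}
Processes of the second kind belong to the holder of $f_i$, and the others are public. The entries of $A$ are integers of modulus at most $\sqrt t\leq8m\sqrt R$. There are $4c(K+1)$ columns and at most $5g+c+2Kbc^2\leq4c(K+1)\,bc$ rows, so the padding is possible.

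The vector that equals $-i$ on $J_i(z_i)$ and $-K-1$ on all remaining goods is sustainable, which gives property 2. For property 3, Lemma~\ref{lem:levels}(b) shows that every good has a producer all of whose inputs have strictly larger $y$. Choose $e^*$ to maximize $y_{(K,1,e)}$, and call the maximum $y^*$.

We claim that every good with $y\geq y^*$ lies in $\bigcup_iJ_i(z_i)$, and we argue in decreasing order of $y$. The producer of such a good cannot be of the third kind. If it is of the first kind, the claim holds. If it is of the second kind, its inputs $J_{i-1}(z)$ lie in $J_{i-1}(z_{i-1})$ by induction. Then $z=z_{i-1}$, and the good lies in $J_i(z_i)$. In particular, $(K,1,e^*)\in J_K(z_K)$, so $e^*$ is the parity of $z_K$.
\end{proof}

\subsection{Proofs of Lemma~\ref{lem:certificate} and Theorem~\ref{thm:upper}}

\begin{proof}[Proof of Lemma~\ref{lem:certificate}]
If $A_Sz=0$ for some $z\neq0$, take $C(S)=zz^T$. Otherwise let $\kappa=\kappa^*(A_S)$, and consider the convex cone of pairs
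\begin{equation*}
\bigl(A_S^TDA_S-F,\ \ \kappa F-A_S^TDA_S\bigr),\qquad D,F\text{ diagonal and nonnegative}.
\end{equation*}
It contains no pair of positive definite matrices, since a small perturbation of $D$ and $F$ would then show that $\kappa^*(A_S)<\kappa$. By separation, there are $X,Y\succeq0$, not both zero, such that $(X,Y)$ has nonpositive inner product with every pair in the cone. This means that $A_i^T(X-Y)A_i\leq0$ for $i\in S$ and $\kappa Y_{jj}\leq X_{jj}$ for all $j$. Put $C(S)=X-Y$.

If $\kappa^*(A_B)<\kappa$, there are positive diagonal $D,F$ with $F\prec A_B^TDA_B\prec\kappa F$. Pairing these inequalities with $X$ and $Y$ gives
\begin{equation*}
0<\sum_{i\in B}D_{ii}\,A_i^TC(S)A_i+\sum_jF_{jj}(\kappa Y_{jj}-X_{jj}).
\end{equation*}
The second sum is nonpositive, so some term of the first is positive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The weight of a row is determined by that row and the stored samples, and $q$ independent reservoirs perform the sampling in one pass. The algorithm stores $Tq$ rows and $O(T\log m)$ further bits, which gives the stated resource bounds.

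Let $d=\lceil100/\epsilon^2\rceil$. For $0<\epsilon\leq1$, the factor in Fact~\ref{fact:bss} is at most $\bigl((10+\epsilon)/(10-\epsilon)\bigr)^2\leq1+\epsilon/2$. Apply that fact to the rows of $D_1^{1/2}A(A^TD_1A)^{-1/2}$, along a minimizing sequence of pairs $(D_1,D_2)$. There are only finitely many sets of rows, so we obtain a set $B$ with
\begin{equation*}
|B|\leq dn,\qquad\kappa^*(A_B)\leq(1+\epsilon/2)\,\kappa^*(A).
\end{equation*}

The sets $\{i:A_i^TCA_i>0\}$, for symmetric $C$, are cut out by homogeneous halfspaces in dimension $n(n+1)/2$. By the Sauer--Shelah lemma, there are at most $(m+1)^{n^2}$ of them. Call such a set \emph{heavy} in pass $j$ if it carries more than a fraction $1/(MT)$ of the current weight. Conditionally on the earlier passes, $S_j$ misses some heavy set with probability at most
\begin{equation*}
(m+1)^{n^2}e^{-q/(MT)}\leq\frac1{3T}.
\end{equation*}
With probability at least $2/3$, this happens in no pass. Assume so. The set defined by $C(S_j)$ is disjoint from $S_j$, so it is not heavy. Multiplying its weights by $M$ increases the total weight by a factor of at most $1+1/T$. After all $T$ updates, the total weight is at most $em$.

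Suppose that $\kappa^*(A_{S_j})>\kappa^*(A_B)$ for every $j$. By Lemma~\ref{lem:certificate}, every update multiplies the weight of some row of $B$ by $M$. One such row ends with weight at least $M^{T/(dn)}=M^{3r}\geq m^3>em$, a contradiction.

So some sample has $\kappa^*(A_{S_j})\leq\kappa^*(A_B)$. The scaling chosen in Step 2 then has value at most $(1+\epsilon/4)(1+\epsilon/2)\kappa^*(A)<(1+\epsilon)\kappa^*(A)$. The strict inequality persists when the remaining rows of $A$ receive sufficiently small positive weights.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:passes}}

\begin{proof}
Put $\Lambda=n\log m$, and let $b$ be the least power of two above $s\Lambda^2/c_0$. If $C$ is large enough, \eqref{eq:range} gives
\begin{equation*}
\log b=\Theta(\log s),\qquad3nb\log b\leq m,\qquad3n\leq\sqrt m.
\end{equation*}
Take $L=\lfloor(n-6)/12\rfloor\geq1$ and $r=\lfloor\log(m/(3n))/\log b\rfloor\geq1$. Then $K=Lr$ is $\Omega(n\log m/\log s)$ and is at most $\Lambda$, so $s<c_0b/K^2$. By Theorem~\ref{thm:lower}(a), at least $K/2$ passes are needed. Since $R\leq2^m$, the exponents in the hard matrices have $O(n\log m)$ bits.

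For integer entries, apply Theorem~\ref{thm:lower}(b) with the same $b$ and $K=\lfloor n/(4\log b)\rfloor-1$. If this $K$ is not positive, then $n/\log s=O(1)$ and there is nothing to prove.

For the upper bound, apply Theorem~\ref{thm:upper} with $\epsilon=1$ and $r=\lceil2\log m/\log s\rceil$. Then $m^{1/r}\leq\sqrt s$, and each row occupies $O(Cn\Lambda)$ bits. The memory is at most $C\Lambda^{O(1)}\sqrt s$, which is at most $s$ for large $C$. The number of passes is $O(n\log m/\log s)$.
\end{proof}

\end{document}
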